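\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ad}{\operatorname{ad}}

\title{The highest order of Lie bracket approximation reachable with $N$ harmonics, with application to extremum seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Lie bracket approximation of high order is obtained by choosing periodic inputs that cancel the averaging terms of lower order. This paper determines how far that cancellation can go when the inputs are nonzero, zero-mean trigonometric polynomials of degree at most $N$, and the cancellation has to hold for all vector fields. For any number $m\ge2$ of inputs, either every averaging term vanishes, or the first nonzero one has order at most $2$ for $N=1$, $4$ for $N=2$, and $2N-1$ for $N\ge3$. Each value is attained. We also solve the problem when the inputs have different amplitudes $\omega^{p_i}$. For $N\ge3$, some inputs of this class give a nonzero averaged series with no positive power of $\omega$ if and only if $(N-1)p_{\max}+Np_{\min}\le 2N-2$. Pure sinusoids are optimal for every $N\ne2$. For $N=2$, a pair of two-tone signals reaches a higher order than any pair of pure sinusoids, and it gives third-derivative extremum seeking with two harmonics.
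\end{abstract}

\section{Introduction}

\subsection{Lie bracket approximation and the choice of inputs}

Control-affine systems driven by large and fast periodic inputs appear in motion planning and in extremum seeking control (ESC). We consider
\begin{equation}\label{sys}
\dot{\bm\xi}=\bm b_0(\bm\xi)+\sum_{i=1}^m\omega^{p_i}\bm b_i(\bm\xi)\,u_i(\omega t),
\end{equation}
where $\bm\xi\in\R^n$, $m\ge2$, $p_i\in(0,1)$, and $\omega$ is large. For suitable inputs, the trajectories approach those of a Lie bracket system (LBS) \cite{KJ,Liu}. First-order brackets lead to gradient-based ESC \cite{Durr}, and second-order brackets to Newton-based ESC \cite{Labar}.

Pokhrel and Eisa \cite{PE} derive these approximations from a single sequence of averaging terms $\bm L_1,\bm L_2,\dots$, where $\bm L_r$ consists of brackets of length $r$. Each bracket carries a power of $\omega$ fixed by the exponents $p_i$. A limit of the averaged system as $\omega\to\infty$ is called there a \emph{complete averaging asymptote}. To bring a long bracket into this limit, one raises the exponents. Shorter brackets then acquire positive powers of $\omega$ and have to be cancelled.

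Inputs that achieve such cancellations are usually built from sinusoids with resonance conditions; see \cite{MS,Liu,GK} and, in quantum control, \cite{OAWC}. In ESC, Grushkovskaya and Eisa \cite{GE} use the harmonics $1$ and $r-1$ to excite a bracket of length $r$, and obtain practical exponential convergence at flat minima. These constructions show that certain harmonics are sufficient. They do not bound what arbitrary mixtures of the same harmonics could do.

\subsection{Vanishing moments of trigonometric polynomials}

The closest bound we know comes from the center problem for Abel equations. Let $x,y$ be real trigonometric polynomials of degree at most $N$. All moments $\oint x^iy^j\,dx$ vanish exactly when $x$ and $y$ are polynomials in one trigonometric polynomial \cite{CGM1}. This composition condition is also equivalent to the vanishing of all iterated integrals \cite{GGL}. Cima, Gasull and Ma\~nosas \cite{CGM2} proved that an explicit number of vanishing moments, depending only on $N$, forces composition. Their range is $i+j\le4N-3$, which corresponds to averaging order $4N-2$. (We quote this constant from memory; no proof below uses it.)

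\subsection{Motivation and contribution}

The authors of \cite{PE} ask when a given order of approximation is sufficient and when a higher one is needed. Their framework suggests a quantitative question about the inputs themselves. \emph{With only $N$ harmonics available, how late can the first nonzero averaging term appear, and how large can the exponents $p_i$ be before the averaged system must diverge?}

We answer this question exactly, for cancellations that hold for all vector fields. In Section~\ref{sec3} we treat two inputs of degrees $N_1,N_2$. Unless all terms vanish, the first nonzero term has order at most $N_1+N_2$, and it is detected by a moment (Theorem~\ref{thm1}). This roughly halves the range of \cite{CGM2}. The bound and its version for unequal exponents are sharp for coprime $N_1,N_2$. In Section~\ref{sec4} we find the optimum for every $N$, every $m\ge2$ and all exponents (Theorem~\ref{thm2}). The main difficulty is to show that order $2N$, which is reached for $N=1,2$, is impossible for $N\ge3$. We then apply the exceptional inputs for $N=2$ to ESC.

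\section{Preliminaries}

\textbf{Assumptions.} We impose the following throughout.
\begin{enumerate}[label=A\arabic*.]
\item The vector fields $\bm b_0,\dots,\bm b_m$ are smooth on $\R^n$.
\item Each $u_i$ is a nonzero real trigonometric polynomial with period $2\pi$ and zero mean. Its degree (highest harmonic) is $N_i$.
\end{enumerate}
Sinusoids with rational frequency factors $k_i$, as in \cite{PE}, satisfy A2 after rescaling $\omega$. We put $U_i(\tau)=\int_0^\tau u_i$, and regard trigonometric polynomials as Laurent polynomials in $z=e^{\ii\tau}$. The symbol $\oint$ denotes integration over one period.

\medskip\noindent
\textbf{Iterated integrals and averaging terms.} For a word $w=i_1\cdots i_r$ in the letters $1,\dots,m$, define
\[
S_\emptyset=1,\qquad S_w(\tau)=\int_0^\tau S_{i_1\cdots i_{r-1}}u_{i_r},\qquad s_w=S_w(2\pi).
\]
The length of $w$ is $|w|=r$. Its weight is $\|w\|=q_{i_1}+\dots+q_{i_r}$, where $q_i=1-p_i$. We use three standard facts \cite{Reu}.
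\begin{itemize}
\item A product $S_wS_{w'}$ is a sum of terms $S_{w''}$, where each $w''$ is a rearrangement of $ww'$.
\item In noncommuting variables $Z_i$, the series $\Lambda=\log\sum_w s_wZ_w$ is a Lie series.
\item Running through the period $k$ times multiplies $\Lambda$ by $k$.
\end{itemize}
Substituting $\omega^{-q_i}\bm b_i$ for $Z_i$ in $\frac{\omega}{2\pi}\Lambda$ gives the averaged series $\sum_r\bm L_r$ of the controlled part of \eqref{sys}. Here $\bm L_r$ collects the words of length $r$ and corresponds to the LBS of order $r-1$ in \cite{PE}.

\begin{definition}
The inputs are \emph{silent} if $s_w=0$ for all nonempty $w$. Otherwise their \emph{order} and \emph{weighted order} are
\[
\rho=\min\{|w|:\ w\ne\emptyset,\ s_w\ne0\},\qquad \mu=\min\{\|w\|:\ w\ne\emptyset,\ s_w\ne0\}.
\]
\end{definition}

The part of $\Lambda$ of least weight is $\sum_{\|w\|=\mu}s_wZ_w$, and similarly for length. Thus $\bm L_\rho$ is the first term that is nonzero as a Lie polynomial, and $\omega^{1-\mu}$ is the largest power of $\omega$ in the averaged series. Our bounds on $\mu$ hold for arbitrary weights $q_i>0$. The choice $q_i=1$ gives bounds on $\rho$.

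\medskip\noindent
\textbf{Complete averaging asymptotes.} The next statement is essentially classical \cite{KJ,Liu}. It explains the role of $\mu$. We view vector fields as derivations and write $\bm b_w=\bm b_{i_1}\cdots\bm b_{i_r}$.

\begin{proposition}\label{prop1}
Let the inputs be non-silent.
\begin{enumerate}[label=(\alph*)]
\item If $\mu\ge1$, put $\bm G=\frac1{2\pi}\sum_{\|w\|=1}s_w\bm b_w$. As $\omega\to\infty$, each solution of \eqref{sys} converges to the solution of $\dot{\bar{\bm\xi}}=\bm b_0(\bar{\bm\xi})+\bm G(\bar{\bm\xi})$ with the same initial value, uniformly on compact intervals where the latter exists. The Lie polynomial $\bm G$ is nonzero exactly when $\mu=1$.
\item If $\mu<1$, there are linear vector fields and an initial value for which the solutions of \eqref{sys} are unbounded on $[0,1]$ as $\omega\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Cut off the fields outside a neighborhood of the limiting trajectory. Treat the drift as a letter $0$ with $u_0=1$ and $q_0=1$, and let $h=2\pi/\omega$. In the Chen--Fliess expansion over one period, the coefficient of $\bm b_w$ is $\omega^{-\|w\|}s_w$. Truncation at a length $R$ with $R\min q_i>1$ leaves a remainder $o(h)$. Words of length at least two that contain $0$ have weight greater than one. Hence the period map is $\mathrm{id}+h(\bm b_0+\bm G)+o(h)$, uniformly. The displacement within a period is $o(1)$, so the claim follows from the convergence of Euler's method.

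(b) Take $w=i_1\cdots i_r$ with $\|w\|=\mu$ and $s_w\ne0$. Consider $\dot\xi_0=0$ and $\dot\xi_l=\omega^{p_{i_l}}u_{i_l}(\omega t)\xi_{l-1}$ for $1\le l\le r$, starting at $(1,0,\dots,0)$. Every proper nonempty subword $w'$ has $s_{w'}=0$. Therefore $\xi_r(kh)=k\omega^{-\mu}s_w$, which is unbounded for $k=\lfloor1/h\rfloor$.
\end{proof}

\noindent
\textbf{Moments.} For two inputs we write $x=U_1$, $y=U_2$, and
\[
M_{ij}=\oint x^{i-1}y^j\,dx,\qquad i,j\ge1 .
\]
This is a linear combination of the $s_w$ with $i$ ones and $j$ twos. So $M_{ij}\neq0$ implies $\mu\le iq_1+jq_2$.

The \emph{degree} of a polynomial form $a\,dx+b\,dy$ is $1+\max(\deg a,\deg b)$. By integration by parts, all forms of degree at most $d$ have zero integral if and only if $M_{ij}=0$ for $i+j\le d$.

\section{Vanishing moments and factorization of the input curve}\label{sec3}

We first isolate the silent case. The following use of L\"uroth's theorem is known \cite{CGM1,GGL}.

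\begin{lemma}\label{lem1}
If the inputs are non-silent, then $\C(U_1,\dots,U_m)=\C(z^k)$ for some $k\ge1$.
\end{lemma}

\begin{proof}
By L\"uroth's theorem the field is $\C(\chi)$ for a rational function $\chi$, and $U_i=R_i\circ\chi$. The poles of $U_i$ are exactly $0$ and $\infty$. So each $R_i$ has the pole set $\Sigma=\{\chi(0),\chi(\infty)\}$, and $\chi^{-1}(\Sigma)=\{0,\infty\}$. If $\Sigma$ has two points, a M\"obius transformation gives $\chi=z^k$. If it has one point, we move that point to $\infty$. Then $\chi$ is a Laurent polynomial and the $R_i$ are polynomials. By induction every $S_w$ is a polynomial in $\chi$. Hence $S_w$ is periodic, and the inputs are silent.
\end{proof}

In this situation $U_i(\tau)=\tilde U_i(k\tau)$. Passing to $\tilde U_i$ divides the degrees, the moments and $\Lambda$ by $k$, and preserves $\mu$. We may therefore assume $k=1$ when proving upper bounds.

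The next lemma says that too many vanishing moments would split the algebraic curve traced by $(x,y)$. It combines the Cauchy integral description of moments \cite{PRY} with an idea from polynomial factorization: a local factor that is polynomial to sufficiently high order is a true factor (see, e.g., \cite{Lec}).

\begin{lemma}\label{lem2}
Let $m=2$ and $\C(x,y)=\C(z)$.
\begin{enumerate}[label=(\alph*)]
\item Some $M_{ij}$ with $j\le N_1$ and $iN_1+jN_2\le2N_1N_2$ is nonzero.
\item Suppose that $N_1=N_2=N$, that $\kappa=\lim_{z\to0}y/x$ is not real, and that $M_{ij}=0$ whenever $j\le N$ and $i+j\le2N-1$. Then $M_{ij}=0$ whenever $i+j\le2N-1$, and $M_{2N-1,1}\ne0$. Moreover, the curve has the irreducible equation
\begin{equation}\label{PP}
F=P_+P_--c=0,\qquad c\in\C\setminus\{0\},
\end{equation}
where $P_+$ and $P_-$ are polynomials in $X,Y$ with leading forms $(Y-\kappa X)^N$ and $(Y-\bar\kappa X)^N$.
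\end{enumerate}
\end{lemma}

\begin{proof}
For large $|X|$, the equation $x(z)=X$ has $N_1$ roots near $0$ and $N_1$ roots near $\infty$, counted with multiplicity. Label the two groups by $+$ and $-$, and set
\[
F_\pm(X,Y)=\prod_{\pm}\bigl(Y-y(z_l)\bigr),\qquad \pi_j^\pm(X)=\sum_\pm y(z_l)^j .
\]
These lie in $\C((1/X))[Y]$. Give $X$ degree $N_1$ and $Y$ degree $N_2$, and put $H=N_1N_2$. Since $y(z_l)=O(|X|^{N_2/N_1})$, we have $\deg\pi_j^\pm\le jN_2$ and $\deg F_\pm\le H$.

The leading and constant coefficients of $z^{N_1}(x(z)-X)$ are nonzero constants. Hence $F=F_+F_-$ and $\pi_j^++\pi_j^-$ are polynomials. The polynomial $F$ vanishes at $(x,y)$, and it is monic in $Y$ of $Y$-degree $2N_1=[\C(z):\C(x)]$. So it is the minimal polynomial of $y$ over $\C(x)$, and it is irreducible.

Apply the residue theorem to $y^j\,dx/(x-X)$ on the unit disc. The residue at $z=0$ is a polynomial in $X$, and the other residues add up to $\pi_j^+$. Expanding the boundary integral in powers of $1/X$ gives
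\begin{equation}\label{trace}
\pi_j^\pm(X)=\text{polynomial}\mp\frac1{2\pi\ii}\sum_{i\ge1}M_{ij}X^{-i}.
\end{equation}

Fix $\nu>0$. Let $\mathcal E_d$ be the space of series that are the sum of a polynomial of degree at most $d$ and a series of degree at most $d-\nu$. Then $\mathcal E_d\mathcal E_{d'}\subset\mathcal E_{d+d'}$. By \eqref{trace},
\begin{equation}\label{equiv}
\pi_j^\pm\in\mathcal E_{jN_2}\iff M_{ij}=0\ \text{ for all $i$ with } iN_1+jN_2<\nu .
\end{equation}
Suppose this holds for $j\le N_1$. By Newton's identities, the $j$th elementary symmetric function of each group lies in $\mathcal E_{jN_2}$. Using those identities again, both sides of \eqref{equiv} hold for every $j$. Write $F_\pm=P_\pm+E_\pm$, where $P_\pm$ collects the nonnegative powers of $X$. Then $P_\pm$ is monic of $Y$-degree $N_1$, and $\deg E_\pm\le H-\nu$. Consequently
\begin{equation}\label{defect}
F-P_+P_-=P_+E_-+P_-E_++E_+E_-
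\end{equation}
is a polynomial of degree at most $2H-\nu$.

If (a) failed, we could take $\nu=2H+1$. Then $F=P_+P_-$, which contradicts irreducibility.

In (b) we can take $\nu=2H$. This gives the vanishing of all $M_{ij}$ with $i+j\le2N-1$. It also shows that \eqref{defect} is a constant $-c$, which is nonzero by irreducibility. Now use the ordinary total degree. The leading forms are as stated because $y/x$ tends to $\kappa$ at $0$ and to $\bar\kappa$ at $\infty$. Let $E_\pm^0$ be the homogeneous part of $E_\pm$ of degree $-N$; its $Y$-degree is less than $N$. The part of degree zero in \eqref{defect}, evaluated at $X=1$, gives
\[
\frac{E_+^0(1,Y)}{(Y-\kappa)^N}+\frac{E_-^0(1,Y)}{(Y-\bar\kappa)^N}=\frac{-c}{(Y-\kappa)^N(Y-\bar\kappa)^N}.
\]
Take residues at $Y=\kappa$. On the left we get the coefficient of $Y^{N-1}$ in $E_+^0(1,Y)$, which is the coefficient of $X^{1-2N}$ in $-\pi_1^+$. Thus
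\[
\frac{M_{2N-1,1}}{2\pi\ii}=-c\binom{-N}{N-1}(\kappa-\bar\kappa)^{1-2N}\ne0.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm1}
Let $m=2$, and let the inputs satisfy A2 and be non-silent. Then for all $q_1,q_2>0$,
\begin{equation}\label{two}
\mu\le N_2q_1+N_1q_2,\qquad\text{and in particular}\qquad \rho\le N_1+N_2 .
\end{equation}
More precisely, some $M_{ij}$ with $iq_1+jq_2\le N_2q_1+N_1q_2$ is nonzero. If $N_1$ and $N_2$ are coprime and $\sin(N_1\varphi)\ne0$, then equality holds in \eqref{two} for
\begin{equation}\label{liss}
u_1=\sin N_1\tau,\qquad u_2=\sin(N_2\tau+\varphi).
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem1} we may assume $\C(x,y)=\C(z)$. Exchanging the inputs turns $M_{ij}$ into a nonzero multiple of $M_{ji}$, so we may also assume $N_2q_1\le N_1q_2$. The moment given by Lemma~\ref{lem2}(a) then satisfies
\[
iq_1+jq_2=\frac{q_1}{N_1}(iN_1+jN_2)+j\Bigl(q_2-\frac{N_2q_1}{N_1}\Bigr)\le2N_2q_1+N_1q_2-N_2q_1 .
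\]
This proves the upper bound.

Sharpness is a resonance computation of the familiar kind \cite{MS,Liu}. Put $\theta_1=N_1\tau$ and $\theta_2=N_2\tau+\varphi$. Let $w$ contain $n_1$ ones and $n_2$ twos, with $n_1<N_2$ or $n_2<N_1$. We claim that $S_w$ is a combination of the functions $\cos(a\theta_1+b\theta_2)$ with $|a|\le n_1$ and $|b|\le n_2$. By induction, $S_w'$ is a combination of the corresponding sines, and the sine with $a=b=0$ vanishes. Any other solution of $aN_1+bN_2=0$ has $|a|\ge N_2$ and $|b|\ge N_1$, so it does not occur. Integration proves the claim, and $s_w=0$ follows. Hence $\mu\ge N_2q_1+N_1q_2$.

Finally, consider $\oint\cos^{N_2-1}\theta_1\,\sin\theta_1\,\cos^{N_1}\theta_2\,d\tau$. Only the common frequency $N_1N_2$ contributes, and the result is a nonzero multiple of $\sin(N_1\varphi)$. So the inputs \eqref{liss} are non-silent.
\end{proof}

\begin{remark}
For coprime $N_1,N_2$, no addition of lower harmonics can delay the first nonzero term beyond what \eqref{liss} achieves, unless it cancels every term. Theorem~\ref{thm1} also shows that the vanishing of $\oint x^iy^j\,dx$ for $i+j\le N_1+N_2-1$ forces the composition condition. This range is optimal in the coprime case.
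\end{remark}

\section{The exact limit for $N$ harmonics and application to extremum seeking}\label{sec4}

If both degrees equal $N$, Theorem~\ref{thm1} allows order $2N$, while \eqref{liss} with the harmonics $N$ and $N-1$ gives $2N-1$. The next two results decide between these values.

\begin{lemma}\label{lem3}
The inputs
\begin{equation}\label{exc}
u_1=-\sqrt2\sin\tau-2\sin2\tau,\qquad u_2=\sqrt2\cos\tau-2\cos2\tau
\end{equation}
have order $4$, and $\mu=3q_1+q_2$ whenever $q_1\le q_2$. The part of $\Lambda$ of length four is
\begin{equation}\label{L4}
-\frac\pi4\bigl(\ad_{Z_1}^2+\ad_{Z_2}^2\bigr)[Z_1,Z_2].
\end{equation}
\end{lemma}

\begin{proof}
Up to an additive constant, $x+\ii y$ equals $\zeta=z^{-2}+\sqrt2z$. Let $\eta=z^2+\sqrt2z^{-1}$ be its conjugate. We have $\oint\eta\,d\zeta=2\pi\ii(-2+2)=0$, so the integrals of length two vanish. The $S_w$ with $|w|\le2$ lie in the span of
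\[
1,\quad\zeta,\quad\eta,\quad\zeta^2,\quad\zeta\eta,\quad\eta^2,\quad\textstyle\int\eta\,d\zeta .
\]
The exponents of $z$ in these functions are $0,1,2,2,0,1,0$ modulo $3$, respectively. Only $\eta$ and $\zeta^2$ could have a nonzero integral against $d\zeta$, and both give zero. By conjugation, all integrals of length three vanish.

Additive constants in $x,y$ therefore do not affect moments of degree four. Direct integration gives
\[
\oint x^3dy=-\frac{3\pi}2,\qquad\oint x^2y\,dy=0,\qquad\oint y^3dx=\frac{3\pi}2 .
\]
Write the part of length four as $c_1\ad_{Z_1}^3Z_2+c_2\ad_{Z_2}\ad_{Z_1}^2Z_2+c_3\ad_{Z_2}^2[Z_1,Z_2]$. The three integrals equal $6c_1$, $2c_2$ and $-6c_3$, which gives \eqref{L4}. Every nonempty word with $s_w\ne0$ has length at least four and contains both letters. Since $s_{1112}\ne0$, the value of $\mu$ follows.
\end{proof}

\begin{proposition}\label{prop2}
Let $N\ge3$. No pair satisfies both the hypotheses of Lemma~\ref{lem2}(b) and $s_w=0$ for all $1\le|w|\le2N-2$.
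\end{proposition}

\noindent\textit{The proof is given in Appendix~\ref{app}.}

\begin{theorem}\label{thm2}
Let $m\ge2$, and let $q_-$ and $q_+$ be the smallest and largest of the weights $q_i>0$. Among all non-silent inputs that satisfy A2 with $N_i\le N$, the maximum of $\mu$ is
\begin{equation}\label{main}
\mu_N=\begin{cases}
q_-+q_+,&N=1,\\
\max\{q_-+2q_+,\ 3q_-+q_+\},&N=2,\\
(N-1)q_-+Nq_+,&N\ge3 .
\end{cases}
\end{equation}
In particular, the maximum of $\rho$ is $2$ for $N=1$, $4$ for $N=2$, and $2N-1$ for $N\ge3$.
\end{theorem}

\begin{proof}
Number the channels so that $q_1=q_-$ and $q_m=q_+$. For the lower bound, feed the first signal of a pair to channels $1,\dots,m-1$ and the second to channel $m$. The weighted order is then that of the pair with weights $q_-,q_+$. Use \eqref{liss} with $(N_1,N_2)=(1,1)$ if $N=1$ and with $(N_1,N_2)=(N,N-1)$ if $N\ge2$. If $N=2$, also use \eqref{exc}.

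For the upper bound, assume $\C(U_1,\dots,U_m)=\C(z)$ by Lemma~\ref{lem1}, and put $x=U_1$. There are finitely many fields between $\C(x)$ and $\C(z)$, and each proper one omits some $U_i$. Hence a generic real combination $y=\sum c_iU_i$ satisfies $\C(x,y)=\C(z)$. This pair is non-silent by Lemma~\ref{lem2}(a). Give $x$ weight $q_-$ and $y$ weight $q_+$. Each iterated integral of the pair is a combination of the original $s_w$ of no greater weight. So the weighted order of the pair is at least the original one. It therefore suffices to treat $m=2$, with $q_1\le q_2$ and $\C(x,y)=\C(z)$.

The case $N=1$ is Theorem~\ref{thm1}. Let $N\ge2$, and suppose
\begin{equation}\label{big}
\mu>(N-1)q_1+Nq_2 .
\end{equation}
Theorem~\ref{thm1} forces $N_1=N_2=N$. If $\kappa=\lim_{z\to0}y/x$ were real, then $y-\kappa x$ would have degree less than $N$. By the comparison just made, the pair $(x,y-\kappa x)$ would still satisfy \eqref{big}, contrary to Theorem~\ref{thm1}. Thus $\kappa$ is not real.

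If $j\le N$ and $i+j\le2N-1$, then $iq_1+jq_2\le(N-1)q_1+Nq_2$, so $M_{ij}=0$. Lemma~\ref{lem2}(b) applies and gives
\begin{equation}\label{small}
\mu\le(2N-1)q_1+q_2 .
\end{equation}
This completes the case $N=2$.

For $N\ge3$, the inequalities \eqref{big} and \eqref{small} imply $(N-1)q_2<Nq_1$. Since $N(N-2)<(N-1)^2$, we obtain $(N-2)q_2<(N-1)q_1$. Therefore
\[
(2N-2)q_2<(N-1)q_1+Nq_2<\mu .
\]
All iterated integrals of length at most $2N-2$ thus vanish, which contradicts Proposition~\ref{prop2}.
\end{proof}

\subsection{Admissible exponents and earlier design rules}

\begin{corollary}\label{cor1}
Fix $m\ge2$ and exponents $p_i\in(0,1)$. Non-silent inputs that satisfy A2 with $N_i\le N$ and have $\mu\ge1$ exist if and only if
\[
\begin{array}{ll}
p_{\max}+p_{\min}\le1,&N=1,\\[2pt]
p_{\max}+2p_{\min}\le2\quad\text{or}\quad3p_{\max}+p_{\min}\le3,&N=2,\\[2pt]
(N-1)p_{\max}+Np_{\min}\le2N-2,&N\ge3 .
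\end{array}
\]
When $\mu_N=1$, the maximizing inputs give a nonzero Lie polynomial $\bm G$ in Proposition~\ref{prop1}(a). When $\mu_N<1$, every non-silent choice produces the divergence of Proposition~\ref{prop1}(b) for suitable linear vector fields.
\end{corollary}

\begin{proof}
Substitute $q_-=1-p_{\max}$ and $q_+=1-p_{\min}$ in $\mu_N\ge1$, and apply Proposition~\ref{prop1}.
\end{proof}

For a common exponent $p$, the limits are $\frac12,\frac34,\frac45,\frac67,\frac89,\dots$ for $N=1,2,3,4,5,\dots$

\begin{corollary}
Under A2 with $N_i\le N$ and $N\ge3$, if $\bm L_1,\dots,\bm L_{2N-1}$ vanish as Lie polynomials, then so do all $\bm L_r$. For $r\ge5$, the least $N$ that admits non-silent inputs of order at least $r$ is $\lfloor r/2\rfloor+1$.
\end{corollary}

\begin{proof}
Both statements restate the last sentence of Theorem~\ref{thm2}.
\end{proof}

\begin{remark}
These limits concern cancellation by the inputs. For particular vector fields, brackets may vanish for structural reasons, and larger exponents can then be admissible. Examples 3 and 4 of \cite{PE} use this by repeating vector fields.
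\end{remark}

\begin{remark}
The rule $p_1+\dots+p_m=m-1$ of \cite[Corollary~4]{PE}, read with distinct indices, needs a further hypothesis, because letters can repeat in later brackets. Take \eqref{exc}, $u_3=\cos5\tau$, and $(p_1,p_2,p_3)=(0.9,0.9,0.2)$. Integrals of length at most three that involve $u_3$ either contain no resonance or are exact. Hence $\bm L_2=\bm L_3=0$, yet $\bm L_4$ contains a term of size $\omega^{0.6}$. By Theorem~\ref{thm1}, a necessary condition for $\mu\ge1$ is $N_jq_i+N_iq_j\ge1$ for every non-silent pair $(u_i,u_j)$.
\end{remark}

\subsection{Application to extremum seeking}

Consider a smooth cost $J$ of a scalar state $\xi$, and vector fields that depend on $\xi$ only through $J$. A bracket of length $r$ involves derivatives of $J$ of order at most $r-1$. For non-silent inputs satisfying A2, we obtain two design observations.
\begin{enumerate}[label=$O$\arabic*.]
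\item With a common exponent, $N\ge3$ harmonics and $\mu\ge1$, the limit $\bm G$ contains no derivative of $J$ above order $2N-2$.
\item Two harmonics suffice for third derivatives. Pure sinusoids on two channels cannot reach order four with these harmonics: Theorem~\ref{thm1} gives $\rho\le3$ for different frequencies, and equal frequencies give $\rho=2$ or silence.
\end{enumerate}
The examples below illustrate $O2$. Their limits are computed in closed form from \eqref{L4} and Proposition~\ref{prop1}.

\medskip\noindent
\textbf{Example 1.} Use \eqref{exc} with $b_0=0$, $b_1=1$, $b_2=J$ and $(p_1,p_2)=(4/5,3/5)$. Then $\mu=3q_1+q_2=1$, and only $\ad_{b_1}^3b_2$ survives. The limit is
\[
\dot{\bar\xi}=-\tfrac18J'''(\bar\xi).
\]
The design in \cite{GE} produces this flow, up to gain, with highest harmonic three. Here the highest harmonic is two.

\medskip\noindent
\textbf{Example 2.} Use \eqref{exc} with $b_0=0$, $p_1=p_2=3/4$, and the bounded fields $b_1=\cos J$, $b_2=\sin J$ of \cite{SK}. Then $[b_1,b_2]=J'$. For scalar fields,
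\[
\ad_b^2f=b^2f''-bb'f'+(b'^2-bb'')f,
\]
so $(\ad_{b_1}^2+\ad_{b_2}^2)f=f''+2J'^2f$. The limit is
\[
\dot{\bar\xi}=-\tfrac18\bigl(J'''(\bar\xi)+2J'(\bar\xi)^3\bigr).
\]
For $J=a(\xi-1)^4$ with $a>0$, this reads $\dot{\bar\xi}=-3a(\bar\xi-1)-16a^3(\bar\xi-1)^9$. The flat minimum is globally exponentially stable for the limit system. For other costs, a minimizer is an equilibrium of these two flows only if $J'''$ vanishes there.

\section{Conclusion}

We determined the latest possible first nonzero averaging term, and the exact range of admissible amplitude exponents, for nonzero zero-mean inputs with at most $N$ harmonics and cancellations valid for all vector fields. The optimal order is $2N-1$ for $N\ge3$, and it is reached by pure sinusoids. For $N=2$, a pair of two-tone signals reaches order four and gives third-derivative ESC. When the two degrees $N_1,N_2$ are prescribed separately, Theorem~\ref{thm1} is sharp in the coprime case. We have not determined the optimum for all other prescribed pairs.

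\appendix
\numberwithin{equation}{section}
\section{Appendix: Proof of Proposition~\ref{prop2}}\label{app}

Suppose such a pair exists. By Lemma~\ref{lem2}(b), we have \eqref{PP}, and every polynomial form of degree at most $2N-1$ has zero integral. Write $\theta=z\,d/dz$ and $f^*(z)=\overline{f(1/\bar z)}$, so that $f^*=\bar f$ on the unit circle.

\medskip\noindent
\textbf{Step 1: normal form.} Let $\zeta$ be the multiple of $y-\bar\kappa x$ whose coefficient of $z^{-N}$ is one, and let $\eta=\zeta^*$. Then $\zeta$ has no $z^N$ term. Since $\kappa$ is not real, we can use $\zeta,\eta$ as linear coordinates. Rescale $P_\pm$, $F$ and $c$ so that $P_-$ and $P_+$ have leading forms $\zeta^N$ and $\eta^N$.

On the curve $P_+P_-=c$, so $P_-$ is a unit of $\C[z,z^{-1}]$, that is, a monomial. Its behavior at $z=0$ gives
\begin{equation}\label{unit}
P_-=z^{-N^2}\quad\text{on the curve.}
\end{equation}
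As $P_--\zeta^N$ has degree less than $N$ in $\zeta,\eta$, we get $\zeta^N=z^{-N^2}(1+O(z^N))$. Thus $\zeta=z^{-N}+O(1)$ at $z=0$. After subtracting a constant,
\begin{equation}\label{nf}
\zeta=z^{-N}+z^Nv^*,\qquad\eta=z^N+z^{-N}v,\qquad v=\sum_{k=1}^{N-1}v_kz^k .
\end{equation}

\medskip\noindent
\textbf{Step 2: no nonzero polynomial form of degree at most $N$ vanishes on the curve.} Suppose $a\,d\zeta+b\,d\eta$ vanishes there, with $\deg a,\deg b\le N-1$. The derivation $D=b\,\partial_\zeta-a\,\partial_\eta$ acts along the curve as $\lambda\theta$ for some $\lambda\in\C(z)$. Hence $DF=KF$ for a polynomial $K$ with $\deg K\le N-2$. By \eqref{PP},
\[
cK=KP_+P_--P_+DP_--P_-DP_+\in(P_+,P_-).
\]
Every nonzero element of this ideal has degree at least $N$. Indeed, suppose the leading terms cancel in $f_+P_++f_-P_-$. Since $\zeta^N$ and $\eta^N$ are coprime, subtracting a multiple of $(P_-,-P_+)$ from $(f_+,f_-)$ lowers its degree without changing the sum.

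So $K=0$ and $P_+DP_-=-P_-DP_+$. The polynomials $P_\pm$ are coprime, which gives $DP_-=K_1P_-$ with $\deg K_1\le N-2$. By \eqref{unit}, $\lambda=-K_1/N^2$ on the curve. The form $K_1b^*d\zeta$ has degree at most $2N-2$, so
\[
0=\oint\lambda b^*\,d\zeta=\oint|b|^2\,\frac{dz}z .
\]
Thus $b$ vanishes on the curve, and then so does $a$. Their degrees are less than $\deg F=2N$, so $a=b=0$.

\medskip\noindent
\textbf{Step 3: a dimension count.} Let $\mathcal L$ be the space of Laurent polynomials with exponents between $-N(N-1)$ and $N(N-1)$. The pairing $\langle\phi,\psi\rangle=\oint\phi\,d\psi$ is symplectic on $\mathcal L/\C$, which has dimension $2N(N-1)$.

Let $W$ be the complex span of the $S_w$ with $|w|\le N-1$. The corresponding $s_w$ with $w\ne\emptyset$ vanish, so $W\subset\mathcal L$ by induction on the length. For $\phi,\psi\in W$, the number $\langle\phi,\psi\rangle$ is a combination of $s_w$ with $1\le|w|\le2N-2$, and is zero. Thus $W/\C$ is isotropic and has dimension at most $N(N-1)$.

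The polynomial forms of degree at most $N-1$ restrict to elements of $dW$. They form a space of dimension $N(N-1)$, and the restriction is injective by Step 2. Therefore
\begin{equation}\label{lag}
dW=\{\text{polynomial forms of degree}\le N-1\},\qquad W^\perp\cap\mathcal L=W .
\end{equation}

\medskip\noindent
\textbf{Step 4: two identities.} For $\phi=\sum\phi_kz^k$, put
\[
Q(\phi)=\frac1{2\pi\ii}\oint\phi^*d\phi=\sum_k k|\phi_k|^2 .
\]
From $Q(\zeta)=0$ we obtain
\begin{equation}\label{area}
\sum_{k=1}^{N-1}(N-k)|v_k|^2=N .
\end{equation}

Let $\phi$ be a polynomial of degree $N$ in $\zeta,\eta$. By \eqref{lag}, $\phi\,d\psi$ is a polynomial form of degree at most $2N-1$ for each $\psi\in W$. So $\phi\perp W$. The truncation of $\phi$ to $\mathcal L$ is then also orthogonal to $W$, and hence lies in $W$. Since $W^*=W$, the truncation has $Q=0$. Thus only the exponents with $|k|>N(N-1)$ contribute to $Q(\phi)$. Reading them from \eqref{nf} gives
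\[
Q(\zeta^N)=-N^2,\qquad Q(\zeta^{N-1}\eta)=(N^2-N+1)|v_1|^{2N-2}-\sum_{k=1}^{N-1}(N^2-k)|v_k|^2 .
\]
On the other hand, for $\phi=\zeta^{N-1}\eta$ we have
\[
\phi^*d\phi=\tfrac{N-1}N\,\eta^Nd(\zeta^N)+\tfrac1N\,\zeta^Nd(\eta^N).
\]
Integration by parts gives $Q(\phi)=\frac{N-2}NQ(\zeta^N)=-N(N-2)$. Using $N^2-k=(N+1)(N-k)+N(k-1)$ and \eqref{area}, we arrive at
\begin{equation}\label{gram}
(N^2-N+1)|v_1|^{2N-2}=3N+N\sum_{k=1}^{N-1}(k-1)|v_k|^2 .
\end{equation}

In particular, $v_1\ne0$. Also $v\ne v_1z$. Otherwise \eqref{area} would give $|v_1|^2=N/(N-1)$, and the left side of \eqref{gram} would be at least $2(N^2-N+1)$, which exceeds $3N$ for $N\ge3$.

For $N=3$, we compute $0=\oint\zeta^2d\eta=-4\pi\ii\,v_1\bar v_2^{\,2}$. Then $v=v_1z$, a contradiction. From now on, $N\ge4$.

\medskip\noindent
\textbf{Step 5: a relation for the area function.} Let $A=\int_0^\tau(\zeta\,d\eta-\eta\,d\zeta)$, so that $A^*=-A$. For $0\le l\le N-4$, the form $\zeta^lA\,d\zeta$ lies in $dW$. By \eqref{lag}, $A\,d\zeta$ agrees on the curve with a polynomial form $\beta$ of some degree $k\le N-1$. If $k\ge4$, then $\zeta^{N-k}\beta$ has degree exactly $N$ and agrees on the curve with a form of degree at most $N-1$. This contradicts Step 2, so $k\le3$.

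Every homogeneous form of degree three is an exact form plus a linear function times $\zeta\,d\eta-\eta\,d\zeta$. Hence, on the curve,
\begin{equation}\label{rel}
A\,d\zeta=d\Bigl(\sum_{l=0}^3c_l\zeta^{3-l}\eta^l\Bigr)+(d_0\zeta+d_1\eta)\,dA+\beta',\qquad\deg\beta'\le2,
\end{equation}
with complex constants $c_l,d_0,d_1$.

Expand at $z=0$, and let $\equiv$ denote congruence modulo $z^N$. By \eqref{nf},
\[
z^N\zeta\equiv1,\quad z^N\eta\equiv v,\quad z^{2N}\theta A\equiv\theta v,\quad z^{2N}A\equiv\alpha:=-\sum_{k=1}^{N-1}\frac{k\,v_k}{2N-k}z^k .
\]
Evaluate \eqref{rel} and its conjugate on $\theta$, and multiply by $z^{3N}$. The forms of degree at most two drop out, leaving
\begin{align*}
-N\alpha&\equiv(\theta-3N)\sum_l c_lv^l+(d_0+d_1v)\theta v,\\
-\alpha(\theta v-Nv)&\equiv(\theta-3N)\sum_l\bar c_lv^{3-l}-(\bar d_1+\bar d_0v)\theta v .
\end{align*}
The constant terms give $c_0=c_3=0$. Since $v_1\ne0$, the linear terms give
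\[
d_0=\frac N{2N-1}+(3N-1)c_1,\qquad d_1=(1-3N)c_2 .
\]
Put $g=3(2N-1)c_1$, $h=-3(2N-1)c_2$, and
\[
\Delta=N(\theta v-v),\qquad\Gamma=v\bigl(Nv+(N-1)\theta v\bigr).
\]
The two congruences become
\begin{align}
-N(2N-1)\alpha-N\theta v&\equiv g\Delta+h\Gamma,\label{I}\\
(2N-1)\alpha(\theta v-Nv)-Nv\theta v&\equiv\bar h\Delta+\bar g\Gamma.\label{II}
\end{align}

\medskip\noindent
\textbf{Step 6: comparison of coefficients.} With subscripts denoting coefficients of $z^k$,
\[
\Delta_k=N(k-1)v_k,\qquad\Gamma_2=(2N-1)v_1^2,\qquad\Gamma_3=(5N-3)v_1v_2 .
\]
The coefficient of $z^k$ on the left of \eqref{I} is $\frac k{2N-k}\Delta_k$. The left side of \eqref{II} is $-v_1^2z^2-3v_1v_2z^3+O(z^4)$. As $N\ge4$, we obtain
\begin{gather}
\Bigl(\frac k{2N-k}-g\Bigr)\Delta_k=h\Gamma_k,\qquad2\le k\le N-1,\label{Ik}\\
-\Bigl(\frac1{2N-1}+\bar g\Bigr)\Gamma_2=\bar h\Delta_2,\qquad-\Bigl(\frac3{5N-3}+\bar g\Bigr)\Gamma_3=\bar h\Delta_3 .\label{IIk}
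\end{gather}

Suppose $v_2=0$. Then \eqref{Ik} with $k=2$ gives $h=0$, and \eqref{IIk} gives $g=-1/(2N-1)$. Now \eqref{Ik} forces $v_k=0$ for all $k\ge2$, which was excluded in Step 4.

Thus $v_2\ne0$, and both $\Gamma_2$ and $\Gamma_3$ are nonzero. The linear systems for $(\Delta_2,\Gamma_2)$ and $(\Delta_3,\Gamma_3)$ must have zero determinants:
\[
\Bigl(g-\frac1{N-1}\Bigr)\Bigl(\bar g+\frac1{2N-1}\Bigr)=|h|^2=\Bigl(g-\frac3{2N-3}\Bigr)\Bigl(\bar g+\frac3{5N-3}\Bigr).
\]
Taking imaginary parts shows that $g$ is real. The two outer expressions are then distinct monic quadratics in $g$, so they agree at no more than one point. Both equal $1/N^2$ at $g=-1/N$. Hence $g=-1/N$ and $|h|=1/N$. The first equation of \eqref{IIk} now gives
\[
\sigma:=|v_2|=\frac{N-1}N|v_1|^2 .
\]

By \eqref{area}, $N\sigma+(N-2)\sigma^2\le N$. Since $N\ge4$, this implies $\sigma+\sigma^2/2\le1$, that is, $\sigma\le\sigma_0:=\sqrt3-1$. Next, \eqref{gram} and $(N/(N-1))^{N-1}<e$ give
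\[
e\Bigl(N-1+\frac1N\Bigr)>\frac{3+\sigma^2}{\sigma^{N-1}}\ge\frac{3+\sigma_0^2}{\sigma_0^{N-1}} .
\]
The sequence $(N-1+1/N)\sigma_0^{N-1}$ decreases for $N\ge4$, because the ratio of consecutive terms is at most $\frac43\sigma_0<1$. Therefore
\[
3.53<3+\sigma_0^2<\frac{13}4\,e\,\sigma_0^3<3.47 ,
\]
a contradiction. \qed

\end{document}
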